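# A Short Proof of No-Stackelberg-Regret Learning in General-Sum Multi-Leader-Single-Follower Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated leader-follower game with noisy bandit feedback, the leaders are judged against a best-responding follower, but they learn from a follower who is still making mistakes. Yu, Xu and Chen (2022) showed that the distributed algorithm αEXP3-UCB nevertheless has sublinear Stackelberg-regret. We give a short, self-contained proof of this theorem for the same algorithm and parameters. One supermartingale handles any number of leaders, and each follower mistake is charged only in the round where it occurs. The proof gives the original bounds both in expectation and with high probability. The latter requires the failure probability to be at least inverse-polynomial in the horizon, and we show that such a condition is necessary. For a fixed game with $m$ leaders, the argument also improves the rate from $T^{m/(m+1)}$ to $T^{2/3}$.

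## 1 Introduction

In a multi-leader-single-follower (MLSF) game, several leaders act simultaneously and one follower responds to their joint action. With one leader, this is the single-leader-single-follower (SLSF) game. Yu, Xu and Chen (2022), henceforth YXC, study both settings when each player observes only a noisy sample of its own loss. Their main theorem bounds the Stackelberg-regret of αEXP3-UCB. It appears as their Theorem 1 for one leader, with an equilibrium version in Theorem 2 and a multi-leader version in Theorem 3.

Their proof splits the regret into three terms, or five with several leaders. It tracks how the follower *would have* responded to actions that were not played, and so it must bound the waiting time between visits to a joint action. It also imports the regret theorems for Hedge and UCB, and applies Bernstein's and Azuma's inequalities. This leads us to ask:

*Can the theorem be proved by looking only at the actions that were played?*

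It can, and our contributions are as follows.

(i) We bound a leader's regret by the number of mistakes the follower actually makes, and then count those mistakes (Theorem 1). There are no hypothetical responses, waiting times or imported regret theorems. The only tail bounds are Markov's and Hoeffding's. Appendix A contains the entire proof.

(ii) Substituting parameters recovers Theorems 1–3 of YXC and gives the rate $T^{2/3}$ for any number of leaders. We also show that the high-probability statement needs a lower bound on the failure probability.

(iii) As a separate supplement, we treat YXC's Theorem 4, which concerns a different, two-stage algorithm. Its confidence term cannot hold as displayed. We prove a corrected version after a small change to the loss estimate.

## 2 Related Work

**Learning in leader-follower games.** We know of no proof of the main theorem other than YXC's. The closest later work is Yu and Chen (2024), which proves last-iterate convergence of an EXP3-UCB scheme with one leader, a unique equilibrium and a horizon-dependent confidence radius. Kao et al. (2022) consider players with a common reward. Donahue et al. (2024) use other algorithms and relaxed benchmarks.

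**Analysis of bandit algorithms.** EXP3 is due to Auer et al. (2002b). Our potential $Z_t$ is the exponential-moment term in the high-probability Exploration-by-Optimization objective of Foster et al. (2022), specialized to importance weighting. We view follower mistakes as corrupted feedback in the sense of Lykouris et al. (2018); Halder et al. (2026) analyze a regularized EXP3 under such corruption. Our mistake count adapts the UCB argument of Auer et al. (2002a). What we add is the observation that these pieces fit together through one derivative bound on $\ln Z_t$, which replaces the regret decomposition.

The polynomial tails of anytime UCB, which underlie Proposition 2, are known (Audibert et al., 2009; Salomon and Audibert, 2011). The supplement adapts the UCB-E analysis of Audibert et al. (2010) and the lower-bound method of Gerchinovitz and Lattimore (2016). It also uses implicit exploration (Neu, 2015) within the reduction of Blum and Mansour (2007), a combination studied by Huang and Pan (2023).

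## 3 Preliminary

### 3.1 Repeated general-sum MLSF games

There are $m\ge1$ leaders, each with action set $[n]$, and a follower with action set $[n_f]$, where $n,n_f\ge2$. Round $t\in[T]$ proceeds as follows.

- Each leader $i$ draws $a_i^t\sim\widetilde P_i^t$, independently given the history.
- The follower sees $a^t=(a_1^t,\dots,a_m^t)$ and chooses $b^t$.
- Each leader $i$ and the follower observe their own losses $\xi_i^t,\xi_f^t\in[0,1]$. These are fresh samples from distributions determined by $(a^t,b^t)$, with means $l_i(a^t,b^t)$ and $l_f(a^t,b^t)$.

As in YXC, we make one assumption.

**Assumption 1.** Every joint action $a$ has a unique best response $\mathrm{Br}(a)=\arg\min_k l_f(a,k)$.

Let $\Delta_{ak}=l_f(a,k)-l_f(a,\mathrm{Br}(a))$, and let $\varepsilon$ be the smallest positive gap. Round $t$ is a *mistake* if $b^t\ne\mathrm{Br}(a^t)$.

### 3.2 Stackelberg-regret and equilibrium

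Write $g_i(a)=l_i(a,\mathrm{Br}(a))$ and $L_i^t(j)=\mathbb E_{a_{-i}\sim\widetilde P_{-i}^t}[g_i(j,a_{-i})]$. The Stackelberg-regret of leader $i$ is

$$
R_i^S(T)=\max_{j\in[n]}\sum_{t=1}^T\Big(\langle\widetilde P_i^t,L_i^t\rangle-L_i^t(j)\Big).
$$

This is a random variable, and it is at most $T$. YXC's Theorems 1 and 3 display an outer expectation together with a failure probability $p$, while their Theorem 2 uses the random quantity. We therefore bound both $\mathbb E[R_i^S(T)]$ and $R_i^S(T)$.

**Definition 1 (YXC).** A distribution $\chi$ on joint actions is an $\epsilon$-correlated Stackelberg equilibrium ($\epsilon$-CSE) if $\mathbb E_{a\sim\chi}[g_i(a)-g_i(\sigma(a_i),a_{-i})]\le\epsilon$ for every $i$ and every $\sigma:[n]\to[n]$.

Constants in $\mathcal O(\cdot)$ are absolute, and $\widetilde{\mathcal O}(\cdot)$ hides powers of $\ln T$. We use Hoeffding's inequality in the following form: the average of $s$ i.i.d. samples in $[0,1]$ exceeds its mean by at least $x\ge0$ with probability at most $e^{-2sx^2}$, and likewise for the lower tail.

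## 4 Warm-up: a follower with few mistakes

We first allow the follower to behave arbitrarily. Leader $i$ runs αEXP3 with parameters $\alpha\in(0,1]$ and $\eta>0$. It starts from the uniform distribution $P_i^1$ and uses

$$
\widetilde P_i^t(r)=(1-\alpha)P_i^t(r)+\frac\alpha n,\qquad
P_i^{t+1}(r)\propto P_i^t(r)\exp\Big(-\frac{\eta\,\xi_i^t\,\mathbb I\{a_i^t=r\}}{\widetilde P_i^t(r)}\Big). \tag{1}
$$

Let $M_i=\max_{r\in[n]}\#\{t\le T: a_i^t=r,\ b^t\ne\mathrm{Br}(a^t)\}$.

**Proposition 1.** *Whatever algorithms the other players use, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_i^S(T)\le2\alpha T+\frac{2\eta nT}{\alpha}+\frac{\ln(n^2/\delta)}{\eta}+\frac{2n}{\alpha}M_i .
$$

*Proof sketch.* For a comparator $j$, the ratios $P_i^t(j)/P_i^{t+1}(j)$ telescope. View each ratio as a function $Z_t$ of the observed loss. If the follower best-responds, the conditional mean of $Z_t$ is about $e^{-\eta\rho_t}$, where $\rho_t$ is the regret of that round. Markov's inequality then bounds the total regret. In a mistake round, we evaluate $Z_t$ at the correct mean loss instead, and pay for the change using the derivative of $\ln Z_t$. The full proof is in Appendix A.1.

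In this argument, exploration serves only to cap the leader's own importance weights at $n/\alpha$. No joint action has to be visited often.

## 5 MLSF games with noisy bandit feedback

### 5.1 αEXP3-UCB

In YXC's algorithm, every leader runs (1), and the follower runs one copy of UCB for each joint action, with parameter $\beta\ge3$. Let $\hat\mu_{a,k,s}$ be the average of the follower's first $s$ losses at $(a,k)$. Suppose $a$ has been played $u$ times before, and $k$ was the response in $s$ of those rounds. The *index* of $k$ is then

$$
\hat\mu_{a,k,s}-\sqrt{2\beta\ln u/s},
$$

or $-\infty$ if $s=0$. The follower plays a response of smallest index.

**Lemma 1.** *Suppose $n^mn_f\le T$ and $0<\delta\le1/3$. For each leader $i$, with probability at least $1-2\delta$,*

$$
M_i\le n^{m-1}\Big[\frac{9n_f\beta}{\varepsilon^2}\ln\frac T\delta+\Big(\frac{2n}\delta\Big)^{\frac1{3\beta}}\Big].
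$$

Together with Proposition 1, this gives the main result.

**Theorem 1.** *Run αEXP3-UCB with any $m\ge1$, $\alpha\in(0,1]$, $\eta>0$ and $\beta\ge3$. For each leader $i$ and every $p\in(0,1)$, with probability at least $1-p$,*

$$
R_i^S(T)\le2\alpha T+\frac{2\eta nT}{\alpha}+\frac{\ln(3n^2/p)}{\eta}
+\frac{2n^m}{\alpha}\Big[\frac{9n_f\beta}{\varepsilon^2}\ln\frac{3T}p+\Big(\frac{6n}p\Big)^{\frac1{3\beta}}\Big]. \tag{2}
$$

Appendix A proves the lemma and the theorem. The corollaries below substitute YXC's parameters into (2), with the arithmetic in Appendix B.

### 5.2 One leader

**Corollary 1 (YXC, Theorems 1 and 2).** *Let $m=1$, $\alpha=n^{2/3}(\ln n)^{1/3}T^{-1/3}\le1$ and $\eta=n^{-2/3}(\ln n)^{2/3}T^{-2/3}$. Put*

$$
B_1=n^{1/3}n_f\frac{\beta}{\varepsilon^2}T^{1/3}+n^{2/3}(\ln n)^{1/3}T^{2/3}.
$$

*Then $\mathbb E[R_1^S(T)]=\mathcal O(B_1\ln T)$. For every $p\ge T^{-\beta}$, with probability at least $1-p$, we have $R_1^S(T)=\mathcal O(B_1\ln(T/p))$. On that event, $\bar P=\frac1T\sum_t\widetilde P_1^t$ is an approximate Stackelberg equilibrium:*

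$$
\mathbb E_{a\sim\bar P}[g_1(a)]\le\min_a g_1(a)+\mathcal O\big(B_1\ln(T/p)/T\big).
$$

YXC state the bound $\widetilde{\mathcal O}(B_1)$ with an extra factor $(\ln\frac1p)^2$ on the term containing $\varepsilon$, and an extra additive term $n_fn\beta/(\beta-2)$. For fixed $\beta$, our factor $\ln(T/p)\le(\beta+1)\ln T$ is absorbed by their $\widetilde{\mathcal O}$.

The bound on the expectation involves no condition on $p$. For the random regret, YXC state no lower bound on $p$, but one is needed. Ours is optimal up to the constant in the exponent.

**Proposition 2.** *Fix $\beta\ge3$. There is an SLSF game with $n=n_f=2$ and $\varepsilon=1/4$ such that, with the parameters of Corollary 1 and all large $T$,*

$$
\mathbb P\big(R_1^S(T)\ge T/3\big)>T^{-12\beta}.
$$

The proof is in Appendix C. The discrepancy arises in YXC's Appendix E.1, which applies a Bernstein bound to mistake indicators that can be strongly correlated.

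### 5.3 Several leaders

**Corollary 2 (YXC, Theorem 3).** *Let $m\ge2$, $T\ge n^{m+1}$, $\alpha=nT^{-1/(m+1)}$ and $\eta=\sqrt{T^{-(m+2)/(m+1)}\,n\ln n}$. Put*

$$
B_m=\Big(n+n_f\frac\beta{\varepsilon^2}\Big)T^{\frac m{m+1}}.
$$

*Then $\mathbb E[R_i^S(T)]\le\mathcal O(B_m\ln T)$. For every $p\ge T^{-2\beta/(m+1)}$, with probability at least $1-p$, we have $R_i^S(T)\le\mathcal O(B_m\ln(T/p))$.*

YXC need this large value of $\alpha$ because waiting for a joint action costs $(n/\alpha)^m$. The corresponding factor in (2) is only $n^m/\alpha$, so the single-leader parameters suffice.

**Corollary 3.** *For any $m$, the parameters of Corollary 1 give each leader the two regret upper bounds of that corollary, multiplied by $n^{m-1}$. In a fixed game, the rate is therefore $T^{2/3}\ln T$.*

### 5.4 Supplement: the two-stage algorithm

None of the results above depends on this subsection.

In YXC's second algorithm, the leaders play uniformly for $t_0$ rounds while the follower uses the UCB-E index $\hat\mu_{a,k,s}-\sqrt{e_a/s}$ (again $-\infty$ if $s=0$). The follower then commits to its empirically best response $\widehat{\mathrm{Br}}(a)$, and the leaders run EXP3. Their Theorem 4 states that, with probability at least $1-2p$,

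$$
R_i^S(T)\le\mathcal O\Big(t_0+\sqrt{Tn\ln n}+\sqrt{T\ln(1/p)}\Big), \tag{3}
$$

where $t_0$ does not depend on $T$.

**Proposition 3.** *No algorithm satisfies (3) in all games with an absolute constant.*

For the corrected statement, we keep the first stage and add $\eta$ to the denominator of the second-stage loss estimate. A leader keeps $d$ distributions $Q(r,\cdot)$ on $[n]$, initially uniform, and plays $P=\sum_{r\le d}\pi(r)Q(r,\cdot)$. After playing $c$ and observing loss $y$, it multiplies each $Q(r,c)$ by $e^{-x_r}$ and renormalizes, where

$$
x_r=\frac{\eta\,y\,\pi(r)}{P(c)+\eta}.
$$

For external regret, take $d=1$ and $\pi(1)=1$. For swap regret, take $d=n$ and let $\pi=P$ be the stationary distribution of $Q$.

**Theorem 2.** *Let $H_a\ge\sum_{k\ne\mathrm{Br}(a)}\Delta_{ak}^{-2}$. Suppose $q\ge18H_a\ln(2qn_fn^m/p)+n_f$ for all $a$. Set $e_a=\frac{25}{36}(q-n_f)/H_a$ and $t_0=\lceil16n^mq\rceil\le T$. Then $\mathbb P(\widehat{\mathrm{Br}}(a)\ne\mathrm{Br}(a))\le p/n^m$ for every $a$. For suitable $\eta$, each of the following holds with probability at least $1-2p$.*

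1. *With $d=1$, a given leader has $R_i^S(T)\le t_0+\mathcal O\big(\sqrt{nT\ln(n/p)}\big)$.*
2. *With $d=n$, the time average of the leaders' joint mixed strategies is an $\epsilon$-CSE, where*
$$
\epsilon=\mathcal O\Big(\frac{t_0}T+\sqrt{\frac{n^2\ln n}T}+\sqrt{\frac{n\ln(m/p)}T}\Big).
$$

The equilibrium rate is the one YXC state, apart from the $\ln m$ that comes from a union bound over the leaders. Both results are proved in Appendix D.

## 6 Conclusion

The regret guarantee for αEXP3-UCB follows from one supermartingale and a count of the follower's mistakes. Two questions remain: 1) Can this one-stage algorithm reach $\sqrt T$ regret with high probability in every MLSF game? 2) Does the same accounting extend to several interacting followers?

## Societal impact

This work is theoretical. Propositions 2 and 3 identify limits on the confidence levels that users of these algorithms can rely on.

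## Appendix A Proof of Theorem 1

### A.1 Bound for the leader (Proposition 1)

We may assume $\alpha\le1/2$ and $\eta n/\alpha\le1$, since otherwise the bound exceeds $T$. Fix a comparator $j$, and drop the subscript $i$ from $P,\widetilde P,L,\xi$ and $M$. Let $\mathbb E_t$ denote expectation given the history before round $t$. For $y\in[0,1]$, define in round $t$

$$
x_r(y)=\frac{\eta y\,\mathbb I\{a_i^t=r\}}{\widetilde P^t(r)},\qquad
Z_t(y)=\sum_rP^t(r)\,e^{x_j(y)-x_r(y)},\qquad
\rho_t=\langle P^t,L^t\rangle-L^t(j).
$$

The update (1) says that $Z_t(\xi^t)=P^t(j)/P^{t+1}(j)$. Hence

$$
\prod_tZ_t(\xi^t)\ge1/n. \tag{4}
$$

**Repairing the losses.** Let $y^t=g_i(a^t)$ in a mistake round, and $y^t=\xi^t$ otherwise. In either case, $y^t$ has mean $g_i(a^t)$ given the history, $a^t$ and $b^t$. So $x_r=x_r(y^t)$ satisfies

$$
\mathbb E_t[x_r]=\eta L^t(r),\qquad 0\le x_r\le\eta n/\alpha\le1,\qquad\mathbb E_t[x_r^2]\le\eta^2n/\alpha .
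$$

Since $e^z\le1+z+z^2$ for $z\le1$, and $(x_j-x_r)^2\le x_j^2+x_r^2$,

$$
\mathbb E_t[Z_t(y^t)]\le1-\eta\rho_t+2\eta^2n/\alpha\le\exp(-\eta\rho_t+2\eta^2n/\alpha).
$$

Thus $\prod_tZ_t(y^t)\exp(\eta\rho_t-2\eta^2n/\alpha)$ has mean at most 1. By Markov's inequality, with probability at least $1-\delta/n$,

$$
\eta\sum_t\rho_t\le\ln\frac n\delta+\frac{2\eta^2nT}\alpha-\sum_t\ln Z_t(y^t). \tag{5}
$$

**The cost of the repair.** Writing $c=a_i^t$, we have

$$
\frac{d}{dy}\ln Z_t(y)=\frac\eta{\widetilde P^t(c)}\left(\mathbb I\{c=j\}-\frac{P^t(c)e^{-x_c(y)}}{\sum_rP^t(r)e^{-x_r(y)}}\right).
$$

The last fraction lies in $[0,P^t(c)]$, because $x_r(y)\le x_c(y)$ for every $r$. The absolute value of the derivative is therefore at most $\eta n/\alpha$ if $c=j$, and at most $\eta/(1-\alpha)\le\eta/\alpha$ if $c\ne j$. There are at most $M$ mistakes of the first kind and $nM$ of the second. Since $|y^t-\xi^t|\le1$, (4) gives

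$$
-\sum_t\ln Z_t(y^t)\le\ln n+2\eta nM/\alpha .
$$

Substitute this into (5), divide by $\eta$, and use $\langle\widetilde P^t,L^t\rangle\le\langle P^t,L^t\rangle+\alpha$. A union bound over $j$ completes the proof. ∎

### A.2 Bound for the follower (Lemma 1)

Draw the follower's i.i.d. losses for each pair $(a,k)$ in advance, so that every $\hat\mu_{a,k,s}$ is defined.

**The best response.** Let $\tau_a$ be the largest $u\in[T]$ such that

$$
\hat\mu_{a,\mathrm{Br}(a),s}-\sqrt{2\beta\ln u/s}>l_f(a,\mathrm{Br}(a))\quad\text{for some }s\in[u],
$$

and let $\tau_a=0$ if there is none. By Hoeffding's inequality, a given $u$ has this property with probability at most $u^{1-4\beta}$. Hence $\mathbb E[\tau_a^{3\beta}]\le\sum_{u\ge1}u^{1-\beta}<2$.

By convexity, the average $\bar\tau_r=n^{1-m}\sum_{a:a_i=r}\tau_a$ satisfies the same moment bound. By Markov's inequality, with probability at least $1-\delta$, we have $\bar\tau_r\le(2n/\delta)^{1/(3\beta)}$ for all $r\in[n]$.

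**The other responses.** Let $s_0=\lceil8\beta\varepsilon^{-2}\ln(T/\delta)\rceil\le9\beta\varepsilon^{-2}\ln(T/\delta)$. By Hoeffding's inequality,

$$
\hat\mu_{a,k,s}>l_f(a,k)-\varepsilon/2\quad\text{for all }a,k\text{ and }s_0\le s\le T,
$$

except with probability $n^mn_fT(\delta/T)^{4\beta}\le\delta$. On this event, a response $k\ne\mathrm{Br}(a)$ with at least $s_0$ samples has confidence radius at most $\varepsilon/2$. Its index therefore exceeds $l_f(a,\mathrm{Br}(a))$, and it can be chosen only when the number $u$ of earlier visits to $a$ satisfies $1\le u\le\tau_a$.

So there are at most $n_fs_0+\tau_a$ mistakes at $a$. Summing over the $n^{m-1}$ joint actions with $a_i=r$ proves the lemma. ∎

### A.3 Bound for $R_i^S(T)$

If $n^mn_f>T$, the right side of (2) exceeds $T$. Otherwise, insert Lemma 1 into Proposition 1 with $\delta=p/3$. ∎

## Appendix B Proof of Corollaries 1–3

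**Corollaries 1 and 3.** Let $K=n^{2/3}(\ln n)^{1/3}T^{2/3}$. For $p\ge T^{-\beta}$,

$$
\alpha T=K,\quad\frac{\eta nT}\alpha=\frac Kn,\quad\frac1\eta=\frac K{\ln n},\quad\frac n\alpha=\Big(\frac{nT}{\ln n}\Big)^{1/3},\quad\Big(\frac np\Big)^{\frac1{3\beta}}\le(nT)^{1/3}.
$$

Hence (2) is $\mathcal O(n^{m-1}B_1\ln(T/p))$. For the expectation, take $p=1/T$, so that the failure event contributes at most 1. When $m=1$, the equilibrium statement follows from $R_1^S(T)/T=\mathbb E_{\bar P}[g_1]-\min_a g_1(a)$.

**Corollary 2.** Let $S=T^{1/(m+1)}\ge n$. Since $m\ge2$, we have $(m+2)/2\le m$. For $p\ge S^{-2\beta}$,

$$
\alpha T=nS^m,\quad\frac{\eta nT}\alpha\le nS^m,\quad\frac1\eta\le S^m,\quad\frac{n^m}\alpha\le nS^{m-1}\le S^m,\quad\Big(\frac np\Big)^{\frac1{3\beta}}\le S.
$$

Hence (2) is $\mathcal O(B_m\ln(T/p))$. For the expectation, take $p=1/S$, so that the failure event contributes at most $S^m$. ∎

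## Appendix C Proof of Proposition 2

For both leader actions, give response 1 a Bernoulli$(1/4)$ follower loss and response 2 the constant loss $1/2$. The leader's loss is 1 at $(a,b)=(2,1)$ and 0 elsewhere. Then $\mathrm{Br}\equiv1$ and $R_1^S(T)=\sum_t\widetilde P^t(2)$.

Let $s=\lfloor8\beta\ln T\rfloor+1$. The first $s$ follower samples at $(2,1)$ all equal 1 with probability $4^{-s}$. This exceeds $T^{-12\beta}$ for large $T$, since $8\ln4<12$.

On this event, after $s$ plays of $(2,1)$ its index stays above $1/2$, while the index of $(2,2)$ is at most $1/2$. So the leader sees a nonzero loss at most $s$ times. Since $\eta/\alpha=\mathcal O(T^{-1/3})$, for large $T$ and every $t$,

$$
P^t(2)/P^t(1)\ge e^{-2s\eta/\alpha}\ge1/2.
$$

Therefore $\widetilde P^t(2)\ge1/3$ in every round. ∎

## Appendix D Proofs for the two-stage algorithm

### D.1 Proof of Proposition 3

Take one leader, whose Bernoulli losses do not depend on the response, and fix any follower losses satisfying Assumption 1. Let $\Delta=(n-1)/(4\sqrt T)$, with $T$ large enough that $16\Delta^2\le1/2$.

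In the first game, action 1 has mean $1/2-\Delta$ and the others have mean $1/2$. Some $j\ne1$ is played at most $T/(n-1)$ times in expectation. The second game lowers the mean of $j$ to $1/2-2\Delta$. By the chain rule, the laws $\mathbb P,\mathbb P'$ of the two histories satisfy

$$
\mathrm{KL}(\mathbb P,\mathbb P')\le\frac T{n-1}\cdot\frac12\ln\frac1{1-16\Delta^2}\le n-1.
$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $E=\{\sum_t\widetilde P^t(1)\le T/2\}$. In one of the two games, the regret is at least $\Delta T/2=(n-1)\sqrt T/8$ with probability at least $e^{1-n}/4$.

For $p=e^{-n}/4$, this probability exceeds $2p$, while (3) reads $\mathcal O(t_0+\sqrt{Tn\ln n})$. Taking $n$ large and then $T$ large gives a contradiction. ∎

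### D.2 Proof of Theorem 2

**First stage.** Let $N=2qn_fn^m/p$. The hypotheses give $N\ge400$, $q\ge\ln N$, $e_a\ge\frac{25}2\ln N$ and $e_aH_a\le q-n_f$. Fix $a$, and put $w(s)=\sqrt{e_a/s}$.

By Hoeffding's inequality, $|\hat\mu_{a,k,s}-l_f(a,k)|\le w(s)/3$ for all $k$ and $s\le t_0$, except with probability

$$
2n_ft_0N^{-25/9}\le17pN^{-16/9}\le1/N.
$$

A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's bound). So $a$ is visited at least $8q$ times, except with probability $e^{-2q}\le1/N$. The total failure probability is at most $p/n^m$.

Suppose neither failure occurs. The index of a response $k$ with $s\ge1$ samples then lies between $l_f(a,k)-\frac43w(s)$ and $l_f(a,k)-\frac23w(s)$. A suboptimal $k$ is therefore played at most $1+\frac{16}9e_a\Delta_{ak}^{-2}$ times, and these counts sum to at most $2q$. Hence $\mathrm{Br}(a)$ has at least $5q$ samples just before its last play in this stage.

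At that moment every response has been sampled. Let $w_*$ and $w_k$ be the radii of $\mathrm{Br}(a)$ and of a suboptimal $k$. Then $w_*\le(5H_a)^{-1/2}<\Delta_{ak}/2$, and comparing indices gives $\frac23w_k\le\Delta_{ak}+\frac43w_*$. Thus

$$
(w_k+w_*)/3\le\Delta_{ak}/2+w_*<\Delta_{ak}.
$$

The radii can only shrink afterwards, so $\widehat{\mathrm{Br}}(a)=\mathrm{Br}(a)$. With probability at least $1-p$, this holds for every $a$.

**Second stage.** Condition on such a first stage. Fix a leader and a map $\sigma:[d]\to[n]$. Let $v(c)=\sum_{r:\sigma(r)=c}\pi(r)$, suppressing time indices. The analogue of the earlier potential is

$$
Z_t=\prod_r\frac{Q^t(r,\sigma(r))}{Q^{t+1}(r,\sigma(r))}
=\exp\Big(\frac{\eta yv(c)}{P(c)+\eta}\Big)\cdot\prod_r\Big(1-Q(r,c)(1-e^{-x_r})\Big).
$$

We use $e^z\le1/(1-z)$ for $z<1$. It bounds the first factor by $1+\eta yv(c)/P(c)$. It also gives $1-e^{-x_r}\ge\eta y\pi(r)/(P(c)+2\eta)$. Since $P=\pi Q$, the second factor is at most

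$$
\exp\Big(-\frac{\eta yP(c)}{P(c)+2\eta}\Big)\le1-\frac{\eta yP(c)}{P(c)+3\eta}\le1-\eta y+\frac{3\eta^2}{P(c)}.
$$

The second factor is also at most 1. Consequently,

$$
Z_t\le1-\eta y+\frac{\eta yv(c)+3\eta^2}{P(c)},\qquad
\mathbb E_t[Z_t]\le\exp\big(-\eta\langle P-v,L^t\rangle+3\eta^2n\big).
$$

Telescoping gives $\prod_tZ_t\ge n^{-d}$. Apply Markov's inequality as in (5), and take a union bound over the $n^d$ maps $\sigma$. With probability at least $1-\delta$, every $\sigma$ satisfies

$$
\sum_{t>t_0}\langle P^t-v^t,L^t\rangle\le\frac\Lambda\eta+3\eta nT=2\sqrt{3nT\Lambda},
$$

where $\Lambda=2d\ln n+\ln(1/\delta)$ and $\eta=\sqrt{\Lambda/(3nT)}$. The first stage adds at most $t_0$.

For $d=1$, the summand is the regret against the action $\sigma(1)$, and $\delta=p$ proves part 1. For $d=n$, it is the gain from the swap $\sigma$ in Definition 1 under the joint mixed strategy of round $t$. Taking $\delta=p/m$, applying a union bound over the leaders and dividing by $T$ proves part 2. ∎
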